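# The minimax rate of running calibration

Claude

*Autonomous unpublished manuscript*

## SUMMARY

How closely can a probability forecast agree with its own track record at the time it is used? Foster & Vohra (1998) wrote down a calibration score for distributional forecasts that measures this. We find its minimax value over $T$ binary outcomes, up to constant factors. The value is of order $T^{-6/7}$ if the forecaster announces distributions, and of order $(\log T/T)^{2/3}$ if he announces randomised point forecasts. With absolute errors in place of squared errors the orders are $T^{-1/2}$ and $T^{-1/3}$. Under this score, therefore, announcing a distribution is polynomially better than sampling from one. The lower bounds hold even for independent outcomes with known probabilities. The upper bounds hold against an adaptive adversary; they use the minimax theorem and do not give efficient algorithms.

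*Some key words:* Calibration; Distributional forecast; Gambling system; Lower bound; Minimax rate; Worst case.

## 1. INTRODUCTION

Someone who is told that the chance of rain is 30% can look up how often it has rained when that forecast was made. Calibration asks that the two figures be close (Dawid, 1982). No deterministic point forecast ensures this for all weather (Oakes, 1985). Foster & Vohra (1998) gave two remedies: the forecaster may randomise, or he may announce a distribution of forecasts.

Calibration is usually assessed from the final record. This can differ greatly from the record available to the user of a forecast. Suppose that the chance of rain rises steadily from $\frac14$ to $\frac34$ over a long season, and that the forecaster always says $\frac12$. His final record is almost perfect. Yet in mid-season it has rained on only about three in eight of his days. A score that compares each forecast with its record up to and including that day detects this failure. We call it the *running* score.

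The score $C_T(\mu,X)$ displayed in §7 of Foster & Vohra (1998) is of this kind, since its $t$th term uses the empirical frequencies at time $t$. Those authors treat it as interchangeable with the final score, so the distinction may not have been intended. We take the formula as written and ask how small it can be made.

Earlier work on rates concerns final scores. For squared errors Foster & Vohra state the rate $T^{-1/3}$. This has been improved to $T^{-2/3}$, apart from logarithms, for both distributional and randomised forecasts (Foster & Hart, 2023; Fishelson et al., 2025; Luo, Senapati & Sharan, 2025). Of these, Foster & Hart (2023) is closest to our subject, since it uses running frequencies to define an online refinement score. For absolute errors the classical rate is $T^{-1/3}$ (Hart, 2025). Qiao & Valiant (2021) identified the obstacle to a matching lower bound: the forecaster can cancel old errors with new ones. Dagan et al. (2025) showed that such cancellation beats the classical rate. Noarov (2026) and Zou (2026) characterised the optimal rate $T^{\gamma^*-1+o(1)}$ through a combinatorial game. Noarov's bounds on the exponent are $0.58008<\gamma^*<0.60791$.

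For the running score we obtain matching bounds with explicit exponents and no logarithmic gap. We know of no earlier bounds of this kind for this score. For point forecasts the classical rates turn out to be optimal. For distributional forecasts they are not, and the reason is a device other than cancellation. By varying the weights he puts on nearly equal values, the forecaster can use the randomness of the outcomes to collect their bias in a few of them, which he then stops using. We show how much this gains and that nothing gains more.

## 2. NOTATION AND DEFINITIONS

There are two states throughout, and $X_t\in\{0,1\}$ is the outcome in round $t$. A distributional forecast assigns to each history $(X_1,\ldots,X_{t-1})$ a probability measure $\mu_t$ on $[0,1]$. Only finitely many such measures can arise by round $T$. They therefore have densities $w_t$ with respect to one finite measure $\nu$ that does not depend on the data. The weight, bias and error of the value $p$ are
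$$
n_t(p)=\sum_{s\le t}w_s(p),\qquad B_t(p)=\sum_{s\le t}w_s(p)(X_s-p),\qquad e_t(p)=\frac{B_t(p)}{n_t(p)},
$$
with $e_t=0$ if $n_t=0$. In Foster & Vohra's notation, $e_t(p)=\rho_t(p)-p$.

DEFINITION (*Running score*). *For $1\le r\le2$, the running score of order $r$ is*
$$
S_T=\frac1T\sum_{t=1}^T\int|e_t(p)|^r\,d\mu_t(p).
$$

Foster & Vohra's formula is the case $r=2$. A point forecast is scored as a point mass. We call $TS_T$ the *cost*; it equals $\int c\,d\nu$, where $c(p)=\sum_t w_t(p)|e_t(p)|^r$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $r$, and $A\asymp B$ if also $B\lesssim A$.

A large bias must be paid for even if it is later cancelled. Put $B^*(p)=\max_{t\le T}|B_t(p)|$.

LEMMA 1. *For every $p$, we have $B^*(p)^{r+1}\le3\,c(p)\,n_T(p)^r$.*

*Proof.* By convexity and $|B_t-B_{t-1}|\le w_t$,
$$
|B_t|^{r+1}-|B_{t-1}|^{r+1}\le(r+1)w_t|B_t|^r\le3w_t|e_t|^rn_T^r .
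$$
Sum up to the round at which the maximum is attained. □

For $r=2$, Lemma 1 and Hölder's inequality give
$$
\frac1T\int n_Te_T^2\,d\nu\le(3S_T)^{2/3}.
$$
The left side is the usual final score. Thus a forecast whose running score tends to zero is also calibrated in the ordinary sense.

## 3. TWO GAMES AND THEIR VALUES

A statistician (he) plays $T$ rounds against Nature (she) and pays her $S_T$.

*Distributional game.* The statistician chooses a distributional forecast. Nature knows it and chooses the worst sequence. No secret randomisation is involved, so she may as well see $\mu_t$ before choosing $X_t$. The value is $V_T^{\rm dist}=\inf_\mu\max_XS_T$.

*Point game.* In each round the statistician draws a point forecast at random, and the realised forecasts are scored. Nature knows his strategy and the past play, but not the current draw. The value $V_T^{\rm point}$ is the infimum over his strategies of the supremum over hers of $E(S_T)$.

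THEOREM 1. *For fixed $r\in[1,2]$ and all $T\ge2$,*
$$
V_T^{\rm dist}\asymp T^{-r(r+1)/(3r+1)}.
$$
*A single forecast, with each $\mu_t$ finitely supported, attains the upper bound for all $T$ and all sequences.*

THEOREM 2. *For fixed $r\in[1,2]$ and all $T\ge2$,*
$$
V_T^{\rm point}\asymp\begin{cases}T^{-r/3}&(1\le r<2),\\ (\log T/T)^{2/3}&(r=2).\end{cases}
$$

Both lower bounds come from the example of §1. The outcomes are independent, with known probabilities
$$
\theta_t={\rm pr}(X_t=1)=\frac14+\frac t{2T}.\tag{1}
$$
Qiao & Valiant (2021) discuss a rising sequence of this type and explain why it does not give a good lower bound for the final score.

Sections 4–6 prove the upper bound of Theorem 1, §7 proves its lower bound, and §8 proves Theorem 2.

## 4. A VERSION OF HART'S ARGUMENT

Hart's minimax argument (Foster & Vohra, 1998, §4) lets the statistician assume that he knows the law of the data. In the distributional game it does so without introducing randomisation.

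A *scheme* has finitely many *accounts*, each with a value in $[0,1]$. Several accounts may have the same value. In each round the scheme divides a unit of weight among the accounts, as a function of the past outcomes. Weight, bias, error and cost are computed separately for each account, as in §2, and the costs are added.

LEMMA 2. *Suppose that, for every law on $\{0,1\}^T$, some scheme has expected cost at most $A$. Then some finitely supported distributional forecast has cost at most $A+1$ on every sequence. Its values can be chosen to avoid any given finite set.*

*Proof.* Associate with each scheme the vector of its costs on the $2^T$ sequences. Run two schemes on disjoint accounts, with their weights multiplied by $\lambda$ and $1-\lambda$. Scaling does not change the errors, so the cost vector is the corresponding convex combination. The cost vectors therefore form a bounded convex set. By the minimax theorem, applied to its closure, some scheme has cost at most $A+\frac12$ on every sequence.

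Keep that scheme's weights, and move each account's value by at most $1/(4T)$ so that the values are distinct and avoid the given set. The result is a distributional forecast. Since $|e|^r$ is 2-Lipschitz on $[-1,1]$, the cost rises by at most $\frac12$. □

## 5. CONSTRUCTING THE SCHEME

Fix a law for the data, and let $\theta_t$ be the conditional probability that $X_t=1$ given the past.

The following rough calculation motivates the construction; it is not used in the proofs. Suppose that each value serves probabilities within $\beta$ of it, and so carries weight about $\beta T$. Its error moves by about $1/(\beta T)$ each time it is used. Confining the error to $[-a,a]$ requires bias to be removed at a rate of about $1/(a\beta T)$ per round, and rounding adds a further $\beta$. These rates balance when $a\beta^2T=1$. If the removed bias is left in abandoned accounts, their errors are of order $\beta$, and Lemma 1 suggests a cost of $\beta^{r+1}$ per round. Equating this with $a^r$ gives the exponent of Theorem 1.

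We describe the scheme for rounds with $\theta_t\le\frac12$. The others are treated symmetrically, with separate accounts. Put $I=\lceil\log_2T\rceil$. If $\theta_t\le2^{-I-1}$, all the weight goes to a new account of value 0. Otherwise $\theta_t$ lies in a *band* $(v/2,v]$, where $v=2^{-i}$ and $1\le i\le I$. The bands are run separately.

Fix a band, and let $h$ be the least nonnegative integer with $2^{h(3r+1)}\ge vT$. For each *level* $j=0,\ldots,h$ put
$$
u=2^j,\qquad k=\lceil Ku^r\rceil,\qquad \ell=3000\,k^2/v,\qquad b=Ku/(2k)\le\tfrac12,
$$
where $K=10^9$. We have made no attempt to reduce the constants. At level $j$ the band is divided into $k$ equal *cells*. If $p$ is the midpoint of the cell containing $\theta_t$, then
$$
|\theta_t-p|\le v/k,\qquad v/4\le\theta_t(1-\theta_t)\le v.\tag{2}
$$

*Episodes.* A cell is operated in episodes, and an episode counts only the rounds assigned to it. It starts with $k^2$ new accounts of value $p$, all *live*. It has at most $513u$ *cycles* of $\ell$ rounds each. Put
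$$
\gamma_m=\min(1,m/u)^2 .
$$
In cycles $m\le u$ the episode is *in training* and receives weight $\gamma_m/2$ per round. Afterwards it is *in service* and receives a weight in $[\frac12,1]$, fixed before the outcome. In either case the weight lies in $[\gamma_m/2,\gamma_m]$.

*Turns.* During cycle $m$ the live accounts take one turn each, in succession. For each account initialise a variable $G$ at its bias at the start of the cycle, and let $z$ be the initial value of $|G|$. In each round of its turn the account receives a *stake* of weight $|G|/2$, and
$$
G\ \text{ is replaced by }\ G+\tfrac12|G|(X_t-p).
$$
The turn ends as soon as $|G|\le z/2$ or $|G|>b\gamma_m$. In the second case the account is *retired* and never used again. Turns of length zero are dealt with between rounds. Once all turns have ended, the rest of the cycle has no stakes.

In every round, the weight not used as a stake is divided into equal *shares* among all the live accounts, including the one taking its turn. Shares do not alter $G$.

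The episode *fails*, and ends at once, if more than half its accounts have been retired or if a cycle ends before all its turns do. A stake is at most $\gamma_m/4$, so every share lies in
$$
[\gamma_m/(4k^2),\ 2\gamma_m/k^2].\tag{3}
$$

*Assigning the rounds.* At each level consider the cell containing $\theta_t$. Let $j$ be the highest level at which this cell has an episode in service, with $j=-1$ if there is none. If $j<h$, the cell at level $j+1$ receives a training round, starting a new episode if it has none in progress. All the remaining weight goes to the episode in service at level $j$ or, if $j=-1$, to a new account of value 0.

THEOREM 3. *For every law of the data, this scheme has expected cost $\lesssim T^\alpha$, where*
$$
\alpha=\frac{1+2r-r^2}{3r+1}=1-\frac{r(r+1)}{3r+1}.
$$

Together with Lemma 2 this gives the upper bound of Theorem 1. To obtain one forecast for all horizons, use successive blocks of lengths $2,4,8,\ldots$ with disjoint sets of values. Costs then add over blocks, and their bounds form a geometric series because $\alpha\ge1/7$.

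## 6. PROOF THAT THE SCHEME ATTAINS THE RATE

We analyse a turn, then an episode, and then count the episodes. Statements about a turn or an episode are conditional on the history at its start. Rounds are assigned before their outcomes are seen, so (2) holds conditionally in each assigned round. If a turn is cut short, or an episode is cut short by the horizon, we complete it for the analysis with fictitious outcomes of mean $p$. This can only increase the quantities being bounded.

LEMMA 3. *Consider a turn with initial size $z$ and limit $L=b\gamma_m$. Let $\tau$ be its length and $Z_s$ the value of $|G|$ after $s$ rounds. Then*
$$
E(e^{v\tau/1024})\le3,\qquad{\rm pr}(\text{retirement})\le\frac{2z}L+\frac{300}k,\qquad E\sum_{s<\tau}Z_s^{r+1}\lesssim\frac{(z+L/k)L^r}v .
$$

*Proof.* If $z=0$ or $z>L$, then $\tau=0$ and the claims are immediate. Otherwise $Z_{s+1}=Z_s(1+\xi)$, where $\xi=\pm(X-p)/2$ according to the sign of $G$. Thus $|\xi|\le\frac12$. By (2), conditionally on the past, $|E\xi|\le v/(2k)$ and $E\xi^2\ge v/16$. Taylor's theorem gives
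$$
(1+\xi)^{1/2}\le1+\xi/2-\xi^2/16,\qquad(1+\xi)^{r+1}\ge1+(r+1)\xi+\xi^2/2 .
$$
Since $k\ge128$, it follows that
$$
E(1+\xi)^{1/2}\le1-v/512,\qquad E(1+\xi)^{r+1}\ge1+v/64.\tag{4}
$$

On $\{\tau>s\}$ we have $Z_s>z/2$. The first part of (4) therefore gives ${\rm pr}(\tau>s)\le\sqrt2\,e^{-vs/512}$ for integer $s$. The same bound with 2 in place of $\sqrt2$ holds for real $s\ge0$, and integrating it proves the first claim.

The process $Z_s\{1+v/(2k)\}^{-s}$, stopped at $\tau$, is a nonnegative supermartingale. Retirement within $k/v$ rounds thus has probability at most $e^{1/2}z/L$. Also ${\rm pr}(\tau>k/v)\le\sqrt2\,e^{-k/512}\le300/k$. This proves the second claim.

The stopped process $Z_s$ is bounded by $3L/2$. Hence the second part of (4) gives
$$
\frac v{64}E\sum_{s<\tau}Z_s^{r+1}\le E(Z_\tau^{r+1})\le zL^r+(3L/2)^{r+1}{\rm pr}(\text{retirement}),
$$
which proves the third. □

LEMMA 4. *An episode in band $i$ fails with probability at most $\frac12$. Its expected cost is $\lesssim i\,u^{1-r}k^{2-r}$.*

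*Proof.* We first bound the biases. Let $U_{m,s}$ be the sum, over the first $s$ rounds of cycle $m$, of the share times $X-p$. Terms after the end of the episode are taken to be zero. Split $X-p$ into $X-\theta$ and $\theta-p$. By (2) and (3), the $L_2$ norm satisfies
$$
\|U_{m,s}\|_2\le\frac{2\gamma_m}{k^2}\Bigl\{(\ell v)^{1/2}+\frac{\ell v}k\Bigr\}\le\frac{12000\,\gamma_m}k .
$$
During cycle $m$ a live account has bias $G+U_{m,s}$, and a turn that it survives at least halves $|G|$. Define $D_1=0$ and $D_{m+1}=D_m/2+|U_{m,\ell}|$. By induction, every account that is live at the start of cycle $m$ then has absolute bias at most $D_m$. As $\gamma_m$ is nondecreasing,
$$
\|D_m\|_2\le24000\,\gamma_m/k.\tag{5}
$$

Next consider failure. By Lemma 3 and (5), a given account is retired in a given cycle with probability at most
$$
\frac{48000}{kb}+\frac{300}k\le\frac{48300}{kb}=\frac{96600}{Ku}.
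$$
Over $513u$ cycles the expected fraction retired is less than $\frac18$. So more than half are retired with probability at most $\frac14$. Applying the first claim of Lemma 3 to successive turns, the turns of a cycle need more than $\ell$ rounds with probability at most
$$
3^{k^2}e^{-3000k^2/1024}\le e^{-k^2}.
$$
Since $513u\,e^{-k^2}\le\frac14$, the probability of failure is at most $\frac12$.

Now consider the cost of a cycle $m\ge2$, and write $\gamma=\gamma_m$. By (3), each live account already has weight at least
$$
\underline n=\frac\ell{4k^2}\sum_{m'<m}\gamma_{m'}\gtrsim\frac{\min(m,u)\,\gamma}v=\frac{u\gamma^{3/2}}v .
$$
In round $s$ of the cycle, an account not taking its turn ends with absolute bias at most $D_m+|U_{m,s}|$. Suppose that an account is taking its turn, with $|G|=Z\le\gamma$ before the round. It receives weight at most $Z/2+2\gamma/k^2$ and ends with absolute bias at most $3Z/2+|U_{m,s}|$. The total weight is at most $\gamma$. The round therefore costs
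$$
\lesssim\underline n^{-r}\bigl\{\gamma(D_m+|U_{m,s}|)^r+Z^{r+1}+\gamma^{r+1}/k^2\bigr\},
$$
where $Z=0$ if no turn is in progress.

Sum over the $\ell$ rounds, using the $L_2$ bounds for the first term and Lemma 3 for each of the at most $k^2$ turns. The expected cost of the cycle is
$$
\lesssim\frac{\gamma^{r+1}}{\underline n^{\,r}}\Bigl(\frac\ell{k^r}+\frac{kb^r}v\Bigr)\lesssim\Bigl(\frac vu\Bigr)^r\frac{k^{2-r}}v\le u^{-r}k^{2-r}.
$$
Here we used $\gamma^{1-r/2}\le1$ and $b^r\lesssim(u/k)^r\le k^{1-r}$. The cycles $m\ge2$ together cost $\lesssim u^{1-r}k^{2-r}$ in expectation.

The first cycle has no stakes, and its weights are constant. After $s$ rounds every account's error is the mean of the $s$ values of $X-p$. Its $r$th absolute moment is $\lesssim(v/s)^{r/2}+(v/k)^r$. Since $s^{-r/2}\le\ell^{1-r/2}/s$, the expected cost is
$$
\lesssim u^{-2}\bigl\{v^{r/2}\ell^{1-r/2}\log\ell+\ell(v/k)^r\bigr\}\lesssim u^{-2}k^{2-r}\log\ell .
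$$
Finally, $\log\ell\lesssim iu$ and $u^{-1}\le u^{1-r}$. □

*Proof of Theorem 3.* Fix a band, and attach the subscript $j$ to the parameters of level $j$. Training takes $N_j=u_j\ell_j$ rounds, and a complete service takes $512N_j$. We have $k_{j+1}\le4k_j$ and hence $N_{j+1}\le32N_j$.

Let $Q_j$ be the expected number of episodes begun at level $j$. At most $k_j$ are unfinished at time $T$. By Lemma 4 the expected number that fail is at most $Q_j/2$. Each of the others completes its service. For $j<h$, every service round at level $j$ is a training round at level $j+1$, so
$$
Q_j\le k_j+\frac{Q_j}2+\frac{Q_{j+1}N_{j+1}}{512N_j},\qquad\text{whence}\qquad Q_j\le2k_j+\frac{Q_{j+1}}8 .
$$
At level $h$ there are at most $T\le k_hN_h$ service rounds, which gives $Q_h\le4k_h$. Downward induction gives $Q_j\le4k_j$ for all $j$.

By Lemma 4 and $k_j\asymp u_j^r$, the episodes of the band have total expected cost
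$$
\lesssim i\sum_{j=0}^hu_j^{1+2r-r^2}\lesssim i\,(vT)^\alpha,
$$
where we used $1+2r-r^2\ge1$ and $vT\ge\frac12$.

A new account of value 0 has conditional expected cost at most $\theta_t\le v$. Within the band such accounts are used only during training rounds at level 0. The expected number of these is at most $Q_0N_0\lesssim1/v$, so they add a bounded amount. The rounds with $\theta_t\le2^{-I-1}$ have total expected cost at most 1. Summing over bands, the expected cost is
$$
\lesssim I+T^\alpha\sum_{i\ge1}i\,2^{-i\alpha}\lesssim T^\alpha.\qquad\square
$$

## 7. PROOF THAT NO FORECAST DOES BETTER

Let the data follow (1), and fix any distributional forecast. Put
$$
x=E(S_T),\qquad a=(16x)^{1/r},\qquad\beta=\frac1TE\int B^*\,d\nu .
$$
These are positive because of the first round, and $x\le1$. Since $\int n_T\,d\nu=T$, Lemma 1 and Hölder's inequality give
$$
\beta\le(3x)^{1/(r+1)}.\tag{6}
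$$
The next result says that the errors and the peak biases cannot both be small.

THEOREM 4. *Under (1), every distributional forecast satisfies*
$$
128\,a\,(4\beta+a)(48\beta T+1)\ge1 .
$$

*Proof.* We first show that most weight is placed near $\theta_t$. Let $t(p)$ be the number of rounds with $\theta_t\le p$; it is not random. The conditional mean of $B_t-B_{t-1}$ is $w_t(\theta_t-p)$, and $\theta_t$ is increasing. Hence
$$
E\sum_tw_t|\theta_t-p|=E(B_T-2B_{t(p)})\le3E(B^*),
$$
and so
$$
E\sum_t\int w_t|\theta_t-p|\,d\nu\le3\beta T.\tag{7}
$$

Call a pair $(t,p)$ *good* if $w_t(p)>0$, $|\theta_t-p|\le12\beta$, and $|e_t(p)|\le a$ for both possible values of $X_t$. This is determined before $X_t$ is drawn. By (7), the expected weight of the pairs that violate the second condition is at most $T/4$. For a pair that violates the third, the conditional mean of $|e_t|^r$ is at least $a^r/4=4x$. Their expected weight is therefore also at most $T/4$. Writing $\chi_t(p)$ for the indicator of a good pair, we obtain
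$$
E\sum_t\int\chi_tw_t\,d\nu\ge T/2.\tag{8}
$$

We next show that noise at the good pairs generates bias. The calculation is a discrete form of Tanaka's formula. Put $\Phi_t=(B_t^2+a^2n_t^2)^{1/2}$. Suppose that $w_t>0$, and let $g(y)=(y^2+a^2n_t^2)^{1/2}$. This function is known before $X_t$ is drawn, and $g(B_{t-1})\ge\Phi_{t-1}$. It is convex, has $|g'|\le1$, and has $g''\ge2^{-3/2}/(an_t)$ on $[-an_t,an_t]$.

At a good pair this interval contains both possible values of $B_t$, and so also $B_{t-1}$, which lies between them. As $E(X_t-p)^2\ge3/16$, Taylor's theorem gives
$$
E(\Phi_t-\Phi_{t-1}\mid X_1,\ldots,X_{t-1})\ge-w_t|\theta_t-p|+\chi_t\frac{w_t^2}{32\,an_t},
$$
where the last term is zero if $\chi_t=0$. The inequality is trivial when $w_t=0$. Sum and integrate, using (7) and $\Phi_T\le B^*+an_T$, to get
$$
E\sum_t\int\chi_t\frac{w_t^2}{an_t}\,d\nu\le32(4\beta+a)T.\tag{9}
$$

Each $p$ belongs to at most $48\beta T+1$ good pairs. Thus
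$$
\sum_t\int\chi_t\,an_t\,d\nu\le aT(48\beta T+1).\tag{10}
$$
By the Cauchy–Schwarz inequality, the square of the left side of (8) is at most the product of the right sides of (9) and (10). This is the assertion. □

Substitute (6) in Theorem 4, and note that $a\lesssim x^{1/(r+1)}$. We obtain
$$
1\lesssim T\,x^{1/r+2/(r+1)}+x^{1/r+1/(r+1)}.
$$
Whichever term is the larger, $x\gtrsim T^{-r(r+1)/(3r+1)}$. Some sequence has score at least $x$, so Theorem 1 is proved. Since the law (1) is fixed, randomising over distributional forecasts would not help.

## 8. FORECASTING WITH POINTS

A point forecaster cannot vary his stakes, because every use of a value has weight one. We now prove Theorem 2. For each value $p$, index its uses by $s=1,\ldots,n(p)$. In this section $B_s$ and $e_s$ denote its bias and error after the $s$th use. Write
$$
e_s=d_s+M_s/s,\tag{11}
$$
where $d_s$ is the mean of $\theta_t-p$, and $M_s$ the sum of $X_t-\theta_t$, over the first $s$ uses.

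*Proof of the upper bound.* This is Hart's argument. Restrict the forecasts to $0,1/k,\ldots,1$, so that the game is finite. By the minimax theorem it suffices to answer a known mixed strategy of Nature. Forecast the grid point nearest to the conditional probability $\theta_t$, so that $|d_s|\le1/k$. Continued with zero increments after the last use, $M_s$ is a martingale with bounded increments. Hence $E(M_s^2)\le s$ and $E(M_s^4)\lesssim s^2$.

For $r=2$ the expected cost is $\lesssim T/k^2+k\log T$. Take $k\asymp(T/\log T)^{1/3}$.

For $r<2$ take $k=\lceil T^{1/3}\rceil$. The terms $|M_s/s|^r$ with $s\le k^2$ have total expectation $\lesssim k\sum_{s\le k^2}s^{-r/2}\lesssim k^{3-r}$. For the later uses apply $|y|^r\le k^{-r}+k^{4-r}y^4$, which bounds their total expectation by a constant times
$$
Tk^{-r}+k^{5-r}\sum_{s>k^2}s^{-2}\lesssim k^{3-r}.
$$
The terms $|d_s|^r$ add at most $Tk^{-r}$. The expected cost is thus $\lesssim T^{1-r/3}$. □

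*Proof of the lower bound.* Let the data follow (1). By conditioning on the statistician's randomisation we may take his forecast to be deterministic. Let $R$ be its expected cost, and put
$$
H=E\sum_p\sum_{s\le n(p)}s^{-r/2}.
$$
The first use of a value has conditional expected cost at least $1/16$. The expected number of values used is therefore at most $16R$.

We first show that $H\lesssim R$. Let $\phi(y)=\tanh(\lambda y-1)$, with the constant $\lambda>0$ so large that $3\phi''(0)/32\ge7$. This function is increasing, satisfies $|\phi|\le1$, and has bounded derivatives. Put $y_s=B_s/\sqrt s$ and $y_0=e_0=0$. At the $s$th use of $p$, in round $t$, define
$$
\Delta_s=\begin{cases}\phi(y_s)-\phi(y_{s-1})&(\theta_t\ge p),\\ \phi(-y_s)-\phi(-y_{s-1})&(\theta_t<p).\end{cases}
$$
In the first case,
$$
y_s\ge y_{s-1}(1-1/s)^{1/2}+(X_t-\theta_t)/\sqrt s .
$$
The second case is symmetric. Expand $\phi$ about $y_{s-1}(1-1/s)^{1/2}$, which is within $|y_{s-1}|/s$ of $y_{s-1}$. Use ${\rm var}(X_t)\ge3/16$ and $\phi''(y)\ge\phi''(0)-C|y|$. With $C$ denoting absolute constants,
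$$
E(\Delta_s\mid\text{past})\ge\frac{7-C|y_{s-1}|}s-\frac C{s^{3/2}}.
$$
Now $C|y|\le1+C^r|y|^r$ and $s^{-r/2}|y_{s-1}|^r\le|e_{s-1}|^r$. Therefore, for some constants $C'$ and $s_0$,
$$
s^{1-r/2}E(\Delta_s\mid\text{past})\ge5s^{-r/2}-C'|e_{s-1}|^r-C'\,1(s\le s_0).\tag{12}
$$
Since $\theta_t$ is increasing, the uses of $p$ form at most two runs, one for each case of the definition. Summation by parts on each run gives
$$
\sum_{s\le n(p)}s^{1-r/2}\Delta_s\le4\,n(p)^{1-r/2}\le4\sum_{s\le n(p)}s^{-r/2}.
$$
Sum (12) over all rounds and take expectations. This yields $4H\ge5H-C'(1+16s_0)R$, so $H\lesssim R$.

Next we separate the drift from the noise. Put $g_s=\sum_{m\ge s}m^{-1-r/2}\le3s^{-r/2}$. Then
$$
|M_s/s|^r\le s^{-r/2}+M_s^2s^{-1-r/2},\qquad\sum_{s\le n}M_s^2s^{-1-r/2}\le\sum_{s\le n}g_s(M_s^2-M_{s-1}^2),
$$
the second by summation by parts. Each increment of $M_s^2$ has conditional mean at most $\frac14$. Hence $E\sum_p\sum_s|M_s/s|^r\lesssim H$, and (11) gives
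$$
E\sum_p\sum_{s\le n(p)}|d_s|^r\lesssim R.
$$

Between successive uses of a value, $\theta_t$ rises by at least $1/(2T)$. It follows that $d_{s+1}-d_s\ge1/(4T)$. Pairing $d_s$ with $d_{s+\lfloor n/2\rfloor}$ shows that $\sum_{s\le n}|d_s|^r\gtrsim n(n/T)^r$ for $n\ge2$. For $n=1$ the term $(1/T)^r$ is covered by the contribution to $H$. Since $\sum_pn(p)=T$, we conclude that
$$
\frac RT\gtrsim\min_{n\ge1}\Bigl\{\frac1n\sum_{s\le n}s^{-r/2}+\Bigl(\frac nT\Bigr)^r\Bigr\}.
$$
The first term decreases in $n$ and the second increases. For $r<2$, both are of order $T^{-r/3}$ at $n\asymp T^{2/3}$. For $r=2$, both are of order $(\log T/T)^{2/3}$ at $n\asymp(T^2\log T)^{1/3}$. This proves the lower bound. □

## 9. DISCUSSION

Foster & Vohra observed that a distribution of forecasts can be calibrated when its mean is not. Theorems 1 and 2 add a further distinction. Under the running squared score, a deterministic point forecast can be held to at least $\frac14$, by making it rain exactly when the forecast is at most $\frac12$. The best randomised point forecast attains order $(\log T/T)^{2/3}$, and the best distributional forecast attains order $T^{-6/7}$.

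The last rate marks the limit of the criterion, and we do not recommend the forecast for practical use. It relies on values being distinguished exactly, and it deliberately spoils the records of some of them. Large biases are in fact unavoidable. When $r=2$, Theorem 4 shows that any forecast with score $O(T^{-6/7})$ has, under (1), expected total peak bias $\beta T$ of order at least $T^{5/7}$. Rounding the true probabilities to a grid of $T^{1/3}$ points keeps that quantity to $O(T^{2/3})$.

Our theorems do not determine the optimal rate for any final score. Two questions about the running score also remain open. One is whether an efficient algorithm can replace the minimax step of §4. The other is the rate for three or more states. There the bias is a vector, and a stake moves it sideways as well as towards or away from zero, so the proof of Lemma 3 no longer applies.
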